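# Every Closed Manifold Except the Two-sphere Has a Regular Stein Operator in One Connected Coordinate System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein goodness-of-fit test of Xu and Matsuda is computed in a single coordinate system that covers the sample space up to a null set. In spherical coordinates on $\mathcal S^{d-1}$ with $d\ge3$, its Stein kernel has infinite variance. We determine how far a change of coordinates can repair this. Call a coordinate system *regular* if Stein's identity holds in it, its distortion is bounded, and the logarithmic derivative of its volume element is bounded. We prove that a closed connected Riemannian manifold has a regular coordinate system with connected domain if and only if it is not diffeomorphic to $\mathcal S^2$. On $\mathcal S^2$, in every connected system with bounded distortion that satisfies Stein's identity, the kernel Stein discrepancy with the von Mises–Fisher kernel cannot be estimated at rate $o(\sqrt{\log n/n})$. This bound is sharp. For a smooth positive null density and a kernel tuned to the smoothness of the alternatives, our coordinates give a minimax rate-optimal test that uses only as many test functions as the dimension. An explicit system with two components does the same on every sphere.

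## 1 INTRODUCTION

Directions and orientations are recorded as points of a closed manifold $M$, most often the unit sphere $\mathcal S^{d-1}\subset\mathbb R^d$. Standard models for such data, such as the Fisher–Bingham distribution, have normalization constants that are hard to compute. Tests based on kernel Stein discrepancy (KSD) [5, 16] do not need these constants.

Xu and Matsuda [21] brought KSD to the sphere by writing Stein's operator in spherical coordinates. They remarked that other coordinate systems and other manifolds can be treated in the same way. This was developed in [22] for any coordinate system that covers $M$ almost everywhere, and the construction is used in [11, 17]. Qu and Vemuri [19] objected that a closed manifold has no global chart, so that Stein's identity would need a vanishing condition on the density. They use vector fields that span every tangent space, which usually takes more than $\dim M$ test functions. Barp et al. [1] use a second-order operator.

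The choice of coordinates matters. We will see that Stein's identity can fail, and that in spherical coordinates with $d\ge3$ the null limit stated in [21, Theorem 5] does not hold. In this study, we ask when there is a coordinate system free of such defects. Throughout, $M$ is closed and connected and the null density is smooth and positive. We obtain the following results.

- On $\mathcal S^2$, every connected coordinate system with bounded distortion that satisfies Stein's identity has a divergent variance. Along a sequence of truncation levels, the divergence is at least as fast as in spherical coordinates (Theorem 1). For kernels such as the von Mises–Fisher kernel, the minimax risk of estimating KSD is then not $o(\sqrt{\log n/n})$ (Theorem 4). The known lower bounds have order $n^{-1/2}$ [6, 9].
- Every other $M$, including $\mathcal S^{d-1}$ for $d\ne3$, has a connected coordinate system with bounded distortion in which Stein's identity holds and the Stein kernel is bounded (Theorem 2). Neither orientability nor parallelizability is needed.
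- In these coordinates, a wild bootstrap test with a suitable kernel attains the minimax rate over Sobolev balls of known smoothness $s>\frac12\dim M$, $s\ge1$ (Theorem 6). The same holds on every sphere in explicit coordinates with two components. The optimal Stein tests of [11] use spectral regularization and classes of alternatives defined through the Stein kernel.

**Paper Outline** Section 2 fixes notation and reviews related work. Section 3 proves the lower bound on $\mathcal S^2$, and Section 4 constructs coordinates on all other manifolds. We draw consequences for Stein discrepancies in Section 5 and for testing in Section 6, and conclude in Section 7.

## 2 BACKGROUND

### 2.1 Stein's Operator in Coordinates

Let $M$ be a closed connected smooth Riemannian manifold of dimension $m\ge1$, and let $q$ be a smooth positive density. Densities, integrals and the norms $\|\cdot\|_r$ of $L^r$ refer to the volume measure. Positive constants $c,C$ may change from line to line.

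A *coordinate system* is a diffeomorphism $\phi:\Omega\to U$, where $\Omega\subset\mathbb R^m$ and $U\subset M$ are open and $M\setminus U$ has volume zero. It is *connected* if $\Omega$ is connected. Write $\theta^1,\dots,\theta^m$ for the coordinates and $J$ for the volume element. On $U$, put
$$X_i=\frac{\partial}{\partial\theta^i},\qquad \rho_i=X_i\log J=\operatorname{div}X_i .$$
Stein's operator of [21, 22] acts on $f=(f_1,\dots,f_m)$ by
$$\mathcal A_qf=\sum_{i=1}^m\big(X_if_i+f_i\,X_i\log(qJ)\big).$$
We consider three properties.

- **(S) Stein's identity.** The functions $|X_i|$ and $\rho_i$ are integrable, and $\int_M(X_if+\rho_if)=0$ for all $i$ and all $f\in C^1(M)$.
- **(D) Bounded distortion.** The derivative $D\phi$ and its inverse are bounded.
- **(B)** The vector $\rho=(\rho_1,\dots,\rho_m)$ is bounded.

Applying (S) to $qf_i$ gives $\mathrm E_q[\mathcal A_qf]=0$. Property (D) says that no direction is given a vanishing or an exploding weight. Theorem 3 will show that it is necessary for the Stein discrepancy over a Sobolev ball to be comparable with the $\chi^2$ distance.

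A system with all three properties is *regular*. It is *piecewise smooth* if $M$ has a smooth triangulation whose open $m$-simplices lie in $U$, and each $X_i$ extends smoothly from each of them to its closure. We measure the failure of (B) by the truncated second moment
$$V(b)=\int_M\min(|\rho|^2,b^2).$$

Property (S) is not automatic. On $\mathcal S^2$, let $\theta^1$ be the latitude and let $\theta^2$ be the longitude times $\cos\theta^1$. Then $J=1$, but the smooth function $f=\sin\theta^1$ has $X_1f>0$ on $U$.

Spherical coordinates on $\mathcal S^{d-1}$ have bounded $X_i$. They satisfy (S), because $J$ vanishes at both ends of the range of $\theta^i$ for $i\le d-2$, and $\theta^{d-1}$ is periodic. For $i\le d-2$ we have $\rho_i=(d-1-i)\cot\theta^i$, and under the uniform distribution $\theta^i$ has density proportional to $\sin^{d-1-i}\theta^i$. The index $i=d-2$ has the heaviest tail. Hence, for $d\ge3$ and $b\to\infty$,
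$$\operatorname{vol}\{|\rho|>b\}\asymp b^{-2},\qquad V(b)\asymp\log b.\tag{1}$$

### 2.2 Kernel Stein Discrepancy

Let $k$ be a smooth kernel on $M$ with reproducing kernel Hilbert space $\mathcal H$. For $x\in U$, let $\xi(x)\in\mathcal H^m$ represent the functional $f\mapsto\mathcal A_qf(x)$. The Stein kernel is $h_q(x,\tilde x)=\langle\xi(x),\xi(\tilde x)\rangle$. The discrepancy and its estimate from independent samples $x_1,\dots,x_n\sim p$ are
$$\mathrm{KSD}(p,q)=\sup_{\|f\|_{\mathcal H^m}\le1}\mathrm E_p[\mathcal A_qf]=\|\mathrm E_p\xi\|,\qquad \mathrm{KSD}_u^2=\frac1{n(n-1)}\sum_{i\ne j}h_q(x_i,x_j).$$
In spherical coordinates this is the dKSD of [21]. If the $X_i$ are bounded, then
$$\|\xi\|\le C(1+|\rho|).\tag{2}$$
In particular, $h_q$ is bounded in a regular system.

We call $k$ *admissible* if $\mathcal H$ is dense in $C^1(M)$. The von Mises–Fisher kernel $\exp(\kappa x^\top\tilde x)$ is admissible on any closed submanifold of $\mathbb R^d$, since its space contains all polynomials. For an admissible kernel, $\mathcal H$ contains a function $f_0\ge1$.

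### 2.3 Frames of Low Regularity

The fields $X_1,\dots,X_m$ form a frame on $M$ that may be discontinuous. The hairy ball theorem is known for vector fields of vanishing mean oscillation, where the obstruction is a nonzero Euler characteristic [4]. We control only the divergence of the fields, so they may jump across hypersurfaces, and the obstruction turns out to be different. Measurable frames with integrable exterior derivative are studied in quasiconformal analysis [13]. Smooth divergence-free frames exist on closed orientable three-manifolds [10, 15], but such frames require parallelizability and need not come from coordinates.

## 3 STEIN'S OPERATOR ON $\mathcal S^2$

### 3.1 Lower Bound

The proof below uses the similarity principle of Bers and Vekua together with Bojarski's $L^r$ theory of the Beltrami equation [3]. Its third step is a borderline Sobolev embedding of the type proved in [7].

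**Theorem 1.** *Let $M$ be diffeomorphic to $\mathcal S^2$. Every connected coordinate system with (S) and (D) satisfies*
$$\limsup_{b\to\infty}\frac{V(b)}{\log b}>0.$$
*In particular, $\rho\notin L^2$.*

*Proof.* A smooth change of metric preserves (S) and (D) and changes $\rho$ by a bounded function. So we may use the round metric. Suppose that $V(b)=o(\log b)$.

*Step 1: integrability of $\rho$.* For every $\delta>0$, we have $V(b)\le C_\delta+\delta\log b$ for $b\ge1$. By Fubini's theorem, for $0<\varepsilon\le1$,
$$\int|\rho|^{2-\varepsilon}=\frac{\varepsilon(2-\varepsilon)}2\int_0^\infty V(b)\,b^{-1-\varepsilon}\,\mathrm db\le C'_\delta+\frac\delta\varepsilon .$$
Thus $\rho\in L^r$ for all $r<2$, and
$$\|\rho\|_{2-\varepsilon}=o(\varepsilon^{-1/2})\qquad(\varepsilon\to0).\tag{3}$$

*Step 2: an integrating factor.* Since $\Omega$ is connected, we can orient the sphere so that its area form is $\mathrm dS=J\,\mathrm d\theta^1\wedge\mathrm d\theta^2$ on all of $U$. Identify $\rho$ with $\rho_1+\mathrm i\rho_2$ and put
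$$\omega=J(\mathrm d\theta^2-\mathrm i\,\mathrm d\theta^1).$$
Then $\mathrm df\wedge\omega=(X_1f+\mathrm iX_2f)\,\mathrm dS$, so (S) becomes
$$\int(\mathrm df\wedge\omega+f\rho\,\mathrm dS)=0.\tag{4}$$
By (D), $\omega$ is bounded, and $\frac{\mathrm i}2\omega\wedge\bar\omega=J\,\mathrm dS$ with $J\ge c$. Split $\omega$ into types on the Riemann sphere. The last identity gives $|\omega^{1,0}|^2-|\omega^{0,1}|^2\ge c$. Hence $|\omega^{1,0}|$ is bounded below, and $|\omega^{0,1}|\le\gamma|\omega^{1,0}|$ for a constant $\gamma<1$. The equation
$$\mathrm dv\wedge\omega=\rho\,\mathrm dS\tag{5}$$
for a complex function $v$ therefore has the form $\bar\partial v-\mu\,\partial v=\beta$. Here $\mu$ is a measurable Beltrami coefficient with $|\mu|\le\gamma$, and $|\beta|\le C|\rho|$.

The sphere has no nonzero holomorphic one-form. So for $1<r<\infty$, the elliptic operator $\bar\partial$ is an isomorphism from the mean-zero functions in $W^{1,r}$ onto the $(0,1)$-forms in $L^r$. The operator $T=\partial\bar\partial^{-1}$ is thus bounded on $L^r$. It is an isometry on $L^2$, because $\int\mathrm dv\wedge\mathrm d\bar v=0$ by Stokes' theorem.

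By Riesz–Thorin interpolation, there are $r_0<2$ and $\gamma'<1$ with $\gamma\|T\|_{L^r\to L^r}\le\gamma'$ for all $r\in[r_0,2]$. Hence $v=\bar\partial^{-1}\sum_{j\ge0}(\mu T)^j\beta$ solves (5), and
$$\|\mathrm dv\|_r\le C\|\rho\|_r\qquad(r_0\le r<2),\tag{6}$$
with $C$ independent of $r$.

*Step 3: exponential integrability.* As $v$ has mean zero,
$$|v(x)|\le C\int\frac{|\mathrm dv(y)|}{\operatorname{dist}(x,y)}\,\mathrm dS(y).$$
For large $t$, put $r=2-1/t$ and $1/a=1+1/t-1/r$. Then $\frac12+\frac1{2t}\le\frac1a\le\frac12+\frac1t$, so
$$\|1/\operatorname{dist}(x,\cdot)\|_a\le\big(C/(2-a)\big)^{1/a}\le C\sqrt t .$$
Young's inequality, (6) and (3) give $\|v\|_t\le C\sqrt t\,\|\mathrm dv\|_r=o(t)$. Expanding the exponential, we obtain $\int e^{A|v|}<\infty$ for every $A$. In particular, $e^{-v}\in L^2\cap W^{1,3/2}$, with derivative $-e^{-v}\mathrm dv$.

*Step 4: contradiction.* Since $\rho\in L^{3/2}$ and $W^{1,3/2}\subset L^3$, identity (4) extends to all $f\in W^{1,3/2}$. Take $f=\psi e^{-v}$ with $\psi$ smooth. By (5), we get $\int\mathrm d\psi\wedge e^{-v}\omega=0$. So $e^{-v}\omega$ is a closed one-form in $L^2$. On the sphere it is exact, say $e^{-v}\omega=\mathrm d\Phi$ with $\Phi\in W^{1,2}$. Stokes' theorem, extended to $W^{1,2}$ by density, gives
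$$0=\frac{\mathrm i}2\int\mathrm d\Phi\wedge\mathrm d\bar\Phi=\int|e^{-v}|^2J\,\mathrm dS>0 .$$
This is a contradiction. ∎

### 3.2 Three Examples

Given (S), Theorem 1 says that connectedness, (D) and (B) cannot all hold on $\mathcal S^2$. Any two of them can.

**Example 1 (without (D)).** In Mercator coordinates, $X_1$ is the gradient of the height function and $X_2$ generates the rotations about the polar axis. Both extend smoothly to $\mathcal S^2$, so (S) and (B) hold. Both vanish at the poles.

**Example 2 (without (B)).** Let $t\in(0,\pi)$ be the colatitude. Let $\ell=\ell(t)$ be the integer power of two with $\ell<\sin t\le2\ell$. Fix a smooth, odd, nondecreasing function $\zeta$ that vanishes on $[-\frac12,\frac12]$ and has $\zeta(1)=1$. Give the point with coordinates $(t,u)$ the longitude
$$\Lambda(t,u)=\frac u{\sin t}+\Big(\pi-\frac\ell{\sin t}\Big)\zeta\Big(\frac u\ell\Big).$$
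The domain is $|u|<\ell(t)$, reduced to $|u|<\ell(t)/2$ at the values of $t$ where $\ell$ jumps. Near these retained points, $\Lambda=u/\sin t$. So this is a connected coordinate system.

Direct differentiation gives
$$J=\sin t\,\partial_u\Lambda\in[1,C],\qquad \sin t\,|\partial_t\Lambda|\le C,\qquad |\rho|\le C/\sin t .$$
The first two bounds give (D).

For (S), apply the divergence theorem on each band where $\ell$ is constant, cut along the meridian $\Lambda=\pm\pi$. The terms on the parallels cancel, because $X_1t=1$ and $X_2t=0$ on both sides. The terms on the meridian cancel, because $\partial_t\Lambda(t,\pm\ell)=0$ and $\partial_u\Lambda$ is even in $u$. The terms on small circles about the poles tend to zero.

Finally, $\operatorname{vol}\{|\rho|>b\}=O(b^{-2})$, so $V(b)=O(\log b)$. The order in Theorem 1 is therefore sharp.

**Example 3 (without connectedness).** On any sphere $\mathcal S^{d-1}$, parametrize the two open hemispheres by two disjoint copies of the unit ball:
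$$u\mapsto\pm\frac{(2u,\,1-|u|^2)}{1+|u|^2}.$$
With $\epsilon=\operatorname{sign}(x_d)$ and the standard basis $e_1,\dots,e_d$, we find
$$X_i=\epsilon\big\{(1+|x_d|)e_i-x_i(x+\epsilon e_d)\big\},\qquad\rho_i=-\epsilon(d-1)x_i .$$
This is a rescaled Householder frame. Its vectors are orthogonal and have length $1+|x_d|\in[1,2]$. On the equator, $e_d^\top X_i=-x_i$ from both sides, so (S) holds. The system is regular. It is piecewise smooth for the triangulation by orthants.

## 4 STEIN'S OPERATOR ON OTHER MANIFOLDS

In this section, we build a connected regular system from Euclidean simplices. For orientable surfaces, we start from the familiar polygon of a translation surface. In higher dimensions, we keep the glued facets parallel but do not require them to be congruent.

### 4.1 Simplices with Parallel Facets

Every $M$ has a smooth triangulation [20]. A *shape* for an $m$-simplex $\sigma$ of the triangulation is a nondegenerate simplex $P_\sigma\subset\mathbb R^m$ whose vertices are matched with those of $\sigma$. Barycentric coordinates then give a diffeomorphism $\phi_\sigma:P_\sigma\to\sigma$, which orients $\sigma$. Two simplices with a common facet are *coherent* if their orientations agree across it.

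**Lemma 1.** *Suppose that $m\ge2$ and $M$ is not diffeomorphic to $\mathcal S^2$. Then $M$ has a smooth triangulation with shapes such that:*

1. *for each facet, the two corresponding Euclidean facets have opposite outward unit normals;*
2. *the graph of coherent pairs connects all the $m$-simplices.*

*Proof.* *The case $m=2$.* Take a regular $2l$-gon centered at the origin, with $l\ge2$. Identify each side with the opposite side, either by a translation or by $u\mapsto-u$.

- With $l$ even and only translations, all vertices are identified. We get the orientable surface of Euler characteristic $2-l$.
- With exactly one pair identified by $u\mapsto-u$, all vertices are again identified. We get the nonorientable surface of Euler characteristic $2-l$.
- With all pairs identified by $u\mapsto-u$, we get the projective plane.

This list contains every closed connected surface except the sphere. Two triangulations of a surface have isomorphic subdivisions [18]. So the polygon has a subdivision into triangles that descends to a complex isomorphic to a smooth triangulation of $M$. Use these triangles as shapes. Property 1 is clear, and triangles that are adjacent inside the polygon are coherent.

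*The case $m\ge3$.* Start with any smooth triangulation. We assign a vector $b_{\sigma,F}\in\mathbb R^m$ to each $m$-simplex $\sigma$ and each of its facets $F$, subject to two conditions:

- the two vectors assigned to a facet are negatives of each other;
- the vectors $b_0,\dots,b_m$ assigned to a simplex sum to zero and span $\mathbb R^m$.

Here $b_i$ belongs to the facet opposite to vertex $i$. Such an assignment gives the shapes
$$P_\sigma=\{u:\ b_i^\top u\le1,\ i=0,\dots,m\},$$
with barycentric coordinates $(1-b_i^\top u)/(m+1)$. These shapes have property 1. For a given order of the vertices, the orientation of $\sigma$ is determined by the sign of $\det(b_1,\dots,b_m)$.

To find an assignment, let $Z$ be the space of real circulations on the dual graph. Let $F,F'$ be two facets of $\sigma$. The simplices around $F\cap F'$ form a cycle that enters $\sigma$ through $F$ and leaves through $F'$. So the restriction of $Z$ to the facets of $\sigma$ is onto the vectors in $\mathbb R^{m+1}$ with sum zero. Use an element of $Z^m$ as the assignment. The determinant at each $\sigma$ is a nonzero polynomial on $Z^m$, so a generic element satisfies both conditions.

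Now choose a spanning tree of the dual graph, and prescribe orientations that agree across its edges. It suffices to show the following. A simplex with the wrong orientation can be subdivided, without changing its facets or their vectors, so that all the new simplices have the opposite orientation.

Let $\sigma_i$ be obtained from $\sigma$ by putting the barycenter in the place of vertex $i$. The vertex orders of $\sigma_i$ and $\sigma$ define the same orientation. Take nonzero real weights $w_{ij}=w_{ji}$ on the complete graph with vertices $0,\dots,m$. By Kirchhoff's matrix-tree theorem, its weighted Laplacian with row and column $0$ deleted has determinant
$$\tau(w)=\sum_{\text{spanning trees }\mathcal T}\ \prod_{\{i,j\}\in\mathcal T}w_{ij}.$$
Suppose that $\tau(w)\ne0$. Then there are $v_0=0$ and $v_1,\dots,v_m\in\mathbb R^m$ with
$$b_i=\sum_{j\ne i}w_{ij}(v_i-v_j),\qquad i=0,\dots,m.$$
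The equation for $i=0$ follows by summing the others. Moreover, $\det(b_1,\dots,b_m)=\tau(w)\det(v_1,\dots,v_m)$.

In $\sigma_i$, keep $b_i$ on the old facet, and assign $w_{ij}(v_j-v_i)$ to the facet shared with $\sigma_j$. These vectors sum to zero, and the two vectors on each new facet are negatives of each other.

We compute the determinant of $\sigma_i$. For $i=0$, its columns are $w_{0j}v_j$. For $i\ge1$, adding the other columns to column $i$ turns that column into $w_{i0}v_i$, which we then use to remove $v_i$ from the others. In both cases the determinant is
$$\Big(\prod_{j\ne i}w_{ij}\Big)\det(v_1,\dots,v_m)=\frac{\prod_{j\ne i}w_{ij}}{\tau(w)}\,\det(b_1,\dots,b_m).\tag{7}$$

Let the weights be negative exactly on the triangle $\{0,1,2\}$. Each vertex meets zero or two negative edges, so every product in (7) is positive. Since $m\ge3$, the edge $\{0,1\}$ and the edges $\{3,j\}$ with $j\ne0,3$ form a spanning tree. It has exactly one negative edge. Give its edges absolute weight $R$, and all other edges absolute weight $1$. Then
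$$\tau(w)=-R^m+O(R^{m-1})<0$$
for large $R$. By (7), every $\sigma_i$ is nondegenerate and has the opposite orientation. ∎

For $m=2$, every spanning tree of the triangle has two negative edges. So the reversal step fails there, in agreement with Theorem 1.

### 4.2 Prescribing Normal Derivatives

Lemma 1 matches the directions of the boundary terms in Stein's identity. The next lemma will match their sizes. It needs no compatibility condition where facets meet.

**Lemma 2.** *Let $P$ be an $m$-simplex, $m\ge2$, with barycentric coordinates $t=(t_0,\dots,t_m)$. For each $j$, let $a_j$ be a smooth positive function on the closed facet $F_j=\{t_j=0\}$. Then there is a diffeomorphism $\Psi$ of $P$ that preserves every facet and satisfies $\Psi^*\mathrm dt_j=a_j\,\mathrm dt_j$ at each point of $F_j$. Whenever $a_j=1$ near the barycenter of $F_j$, the map $\Psi$ is the identity near that point.*

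*Proof.* Extend $\log a_j$ smoothly to the hyperplane of $F_j$, and then to $P$ by making it constant in the normal direction. Some coordinate is always at least $1/(m+1)$. So there is a smooth map $\pi:P\to P$ with $\pi_j(t)=0$ whenever $t_j\le1/(2m+2)$.

Let $0<\varepsilon<1/(4m+4)$. Take a smooth $\zeta:[0,1]\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,1]$, and satisfies $|y\zeta'(y)|\le\varepsilon$. A slowly varying function of $\log y$ has these properties. With $e_j$ the vertices of $P$, put
$$\Psi(t)=t+\sum_{j=0}^m t_j\big(a_j(t)^{\zeta(t_j)}-1\big)\big(e_j-\pi(t)\big).$$
If $t_j\le1/(2m+2)$, then $\Psi_j=t_ja_j^{\zeta(t_j)}$. Otherwise $\Psi_j=t_j+O(\varepsilon)$, which is positive for small $\varepsilon$. Hence $\Psi$ maps $P$ into $P$, and $\Psi_j=0$ exactly on $F_j$, where $\mathrm d\Psi_j=a_j\,\mathrm dt_j$. The statement about barycenters also follows from the formula.

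It remains to prove that $\Psi$ is invertible. Fix $t$. Let $I=\{j:t_j\le\varepsilon\}$ and $E_j=(e_j-\pi(t))\otimes\mathrm dt_j$. Uniformly in $t$,
$$D\Psi=\mathrm{Id}+\sum_{j\in I}\big(a_j^{\zeta(t_j)}-1\big)E_j+O(\varepsilon).$$
For $i,j\in I$, we have $E_iE_j=\delta_{ij}E_j$. So the main term has the inverse $\mathrm{Id}+\sum_{j\in I}(a_j^{-\zeta(t_j)}-1)E_j$, which is bounded independently of $\varepsilon$. Thus $D\Psi$ is invertible for small $\varepsilon$. As $\Psi_j$ is a positive multiple of $t_j$ for every $j$, the map $\Psi:P\to P$ is a local homeomorphism, also at the boundary. Since $P$ is compact and simply connected, $\Psi$ is bijective. ∎

### 4.3 A Connected Regular Coordinate System

**Theorem 2.** *If $M$ is not diffeomorphic to $\mathcal S^2$, then it has a connected, piecewise smooth, regular coordinate system.*

*Proof.* For $m=1$, use arc length. For $m\ge2$, take the shapes of Lemma 1 and a rooted spanning tree of coherent pairs. Translating a shape or scaling it by a positive factor preserves both properties in Lemma 1.

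*Step 1: placing the simplices.* Place the shapes one at a time, with parents before children. We maintain the property that the barycenter of each facet not yet used lies in only one placed simplex.

To add a child, take a small ball about the barycenter of the parent's facet. Choose it so that it meets no other placed simplex and no other facet of the parent. Shrink the child and move it into this ball, so that the barycenters of the two corresponding facets coincide. Their outward normals are opposite, so parent and child lie on opposite sides of a hyperplane. The barycenters of the child's other facets lie strictly on the child's side, and the property is maintained.

In the end, the $P_\sigma$ have disjoint interiors. Each edge of the tree has a *contact point*, the common barycenter of two facets.

*Step 2: joining at the contact points.* Let $u_0$ be the contact point of $\sigma$ and $\sigma'$, so that $\phi_\sigma(u_0)=\phi_{\sigma'}(u_0)$. Let $\mathbf n$ and $\nu$ be the outward unit normals of $P_\sigma$ and $\sigma$ along the facet. For $u'$ in the facet near $u_0$ and small real $y$, put
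$$\psi(u'+y\mathbf n)=\exp_{\phi_\sigma(u')}(y\nu).$$
This is a smooth chart near $u_0$. It maps the two sides of the hyperplane into $\sigma$ and $\sigma'$. On the hyperplane, $\langle\nu,D\psi\,e\rangle=\mathbf n^\top e$ for all $e\in\mathbb R^m$.

By coherence, both $\phi_\sigma^{-1}\circ\psi$ and $\phi_{\sigma'}^{-1}\circ\psi$ are orientation-preserving germs of diffeomorphisms of a half-space that fix $u_0$. Any such germ $G$ agrees near $u_0$ with a diffeomorphism of the half-space supported in an arbitrarily small half-ball. This is the disc theorem, and we recall its proof.

Take $u_0=0$. The germs $G(yu)/y$, $0\le y\le1$, join $DG(0)$ to $G$. The orientation-preserving linear automorphisms of a half-space form a connected group, so we can also join the identity to $DG(0)$. The vector field that generates the resulting isotopy vanishes at $0$ and is tangent to the boundary. Cut it off outside a small half-ball and take its time-one map.

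Precomposing with these diffeomorphisms, we arrange that $\phi_\sigma$ and $\phi_{\sigma'}$ both equal $\psi$ near each contact point.

*Step 3: normalizing the boundary terms.* On each facet $F_j$ of $P_\sigma$, there is a smooth positive function $a_j$ with
$$\langle\nu,D\phi_\sigma\,e\rangle=a_j\,\mathbf n^\top e\qquad(e\in\mathbb R^m).$$
By Step 2, $a_j=1$ near a contact point. Replace $\phi_\sigma$ by $\phi_\sigma\circ\Psi^{-1}$, with $\Psi$ from Lemma 2. Nothing changes near the contact points. On every facet $F$ of $\sigma$, the coordinate fields now satisfy
$$\langle\nu,X_i\rangle=\mathbf n^i_{\sigma,F},\tag{8}$$
where $\mathbf n_{\sigma,F}$ is the constant Euclidean outward unit normal.

*Step 4: the coordinate system.* Let $\Omega$ be the union of the interiors of the $P_\sigma$ and small open balls about the contact points. It is connected. The maps $\phi_\sigma$ combine to an injective local diffeomorphism $\phi:\Omega\to M$ whose image contains all open $m$-simplices.

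Each $\phi_\sigma$ is a diffeomorphism of a compact simplex. Hence the system is piecewise smooth and satisfies (D) and (B). The divergence theorem and (8) give
$$\int_M(X_if+\rho_if)=\sum_\sigma\sum_{F\subset\partial\sigma}\mathbf n^i_{\sigma,F}\int_Ff .$$
Each facet appears twice with opposite normals. So the sum vanishes, which proves (S). ∎

## 5 STEIN DISCREPANCIES

### 5.1 Comparison with the $\chi^2$ Distance

We first consider a discrepancy that involves no choice of kernel. Let $\|f\|_{H^1}^2=\sum_i\int(f_i^2+|\nabla f_i|^2)$, and define
$$\mathrm{SD}(p,q)=\sup\big\{\mathrm E_p[\mathcal A_qf]:\ f\text{ smooth},\ \|f\|_{H^1}\le1\big\}.$$
We set $\mathrm{SD}(p,q)=\infty$ if some $\mathcal A_qf$ is not integrable under $p$. We ask whether
$$c\,\|p/q-1\|_2\le\mathrm{SD}(p,q)\le C\,\|p/q-1\|_2 .\tag{9}$$
Up to constants, $\|p/q-1\|_2^2$ is the $\chi^2$ divergence. The lower bound in (9) is a version of the Nečas inequality.

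**Theorem 3.** *In a piecewise smooth regular system, (9) holds for all densities $p\in L^2$. Conversely, if a coordinate system satisfies (9) for all smooth densities $p$, then it has (S) and (D), and $\rho\in L^2$.*

*Proof.* Write $N(g)=\sup_f|\mathrm E_q[g\,\mathcal A_qf]|$, with $f$ as in the definition of SD. Under (S), we have $\mathrm{SD}(p,q)=N(p/q-1)$, and $N$ is unchanged when a constant is added to $g$.

Suppose that the system is piecewise smooth and regular. Then $\|\mathcal A_qf\|_2\le C\|f\|_{H^1}$. This gives the upper bound, and it allows all $f$ in the unit ball of $H^1$ in the definition of $N$.

Let $\bar g$ be the function that equals the average of $g$ on each simplex. Bogovskii's theorem [2] states that, on a bounded Lipschitz domain, each mean-zero $L^2$ function is the divergence of an $H_0^1$ vector field, with a corresponding norm bound. So on each simplex there is $Y\in H_0^1$ with $\operatorname{div}Y=g-\bar g$ and $\|Y\|_{H^1}\le C\|g-\bar g\|_2$. Write $Y=q\sum_if_iX_i$. The $f_i$ vanish on all facets, so they define an element of $H^1(M)^m$. It satisfies $q\mathcal A_qf=g-\bar g$. Hence
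$$\|g-\bar g\|_2\le CN(g).$$

Suppose that the lower bound fails. Piecewise constant functions form a finite-dimensional space. By compactness, there is then a piecewise constant $g\ne0$ with $\mathrm E_qg=0$ and $N(g)=0$. Take $f$ supported near an interior point of the facet $F$ between $\sigma$ and $\sigma'$. Subtracting the constant $g|_{\sigma'}$ and using the divergence theorem on $\sigma$, we get
$$0=\big(g|_\sigma-g|_{\sigma'}\big)\int_Fq\sum_if_i\langle\nu,X_i\rangle .$$
By (D), we can choose $f$ so that the integral is nonzero. So $g$ is constant and hence zero, a contradiction.

For the converse, taking $p=q$ gives (S). By scaling, $c\|g\|_2\le N(g)\le C\|g\|_2$ for all smooth $g$ with $\mathrm E_qg=0$. By duality, $\|\mathcal A_qf\|_2\le C\|f\|_{H^1}$ for smooth $f$. These bounds extend to complex functions.

Let $\psi\in C_c^\infty(U)$, and let $w$ be smooth and real with $\nabla w\ne0$ on the support of $\psi$. Put $g_\lambda=\psi e^{\mathrm i\lambda w}$ and $Xw=(X_iw)_i$. Use $g_\lambda/\lambda$ as one component of $f$ and let $\lambda\to\infty$. This gives $\|\psi X_iw\|_2\le C\|\psi\nabla w\|_2$. Shrinking the support of $\psi$, we get $|Xw|\le C|\nabla w|$ on $U$. So the $X_i$ are bounded. Taking $f$ constant now gives $\rho\in L^2$.

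Next, integration by parts gives $N(g_\lambda)\le\sum_i\|qX_ig_\lambda\|_{H^{-1}}$. We have
$$qX_ig_\lambda=\operatorname{div}\Big(q\,g_\lambda\,(X_iw)\frac{\nabla w}{|\nabla w|^2}\Big)+a\,e^{\mathrm i\lambda w},$$
where $a$ is smooth, independent of $\lambda$, and supported in the support of $\psi$. The last term tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. Also $\mathrm E_qg_\lambda\to0$. So the lower bound yields
$$\|\psi\|_2\le C\,\big\|\psi\,|Xw|/|\nabla w|\big\|_2 .$$
Shrinking the support again gives $|\nabla w|\le C|Xw|$ on $U$. This proves (D). ∎

### 5.2 Estimation of Kernel Stein Discrepancy

Let $\mathcal P$ be the set of smooth densities with $q/2\le p\le2q$. The minimax risk over all estimators based on $n$ samples is
$$R_n=\inf_{\hat F}\ \sup_{p\in\mathcal P}\ \mathrm E_p\big|\hat F-\mathrm{KSD}(p,q)\big| .$$

**Theorem 4.** *Assume that (S) holds, the $X_i$ are bounded, and $k$ is admissible. Then*
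$$R_n\ge c\sqrt{\frac{1+V(\sqrt n)}{n}} .$$
*If also $\operatorname{vol}\{|\rho|>b\}=O(b^{-2})$, then the reverse inequality holds with another constant.*

*Proof.* We use Le Cam's two-point method, as in [6]. Consider $m+1$ fixed elements $f\in\mathcal H^m$. The first $m$ have $f_0\ge1$ in one component and zero in the others. For these, $\mathcal A_qf=f_0\rho_i+O(1)$. The last is any $f$ for which $\mathcal A_qf$ is not identically zero. For each $n$, one of the $m+1$ functions $F=\mathcal A_qf$ therefore satisfies
$$v_n:=\mathrm E_q\min(F^2,n)\ge c\big(1+V(\sqrt n)\big).$$

Clip $F$ at $\pm\sqrt n$ and mollify the result. By dominated convergence, we obtain a smooth $G$ with
$$|G|\le\sqrt n,\qquad\mathrm E_qG^2\le2v_n,\qquad\mathrm E_q[GF]\ge v_n/2 .$$
Define
$$p=q\Big(1+\eta\,\frac{G-\mathrm E_qG}{\sqrt{nv_n}}\Big).$$
Since $v_n\ge c$, we can fix $\eta\le1/2$, independently of $n$, so that $p\in\mathcal P$.

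The $\chi^2$ divergence between the $n$-fold products of $p$ and $q$ is at most $e^{2\eta^2}-1<1$. So their total variation distance is at most $1/2$. On the other hand, $\mathrm E_qF=0$ gives
$$\mathrm{KSD}(p,q)\ge c\,\mathrm E_pF\ge c\eta\sqrt{v_n/n},$$
while $\mathrm{KSD}(q,q)=0$. This proves the lower bound.

For the upper bound, use $\hat F=\|n^{-1}\sum_i\xi(x_i)\|$ and split $\xi$ at $|\rho|=\sqrt n$. The risk is at most
$$\Big(\tfrac1n\,\mathrm E_p\big[\|\xi\|^2\,1_{\{|\rho|\le\sqrt n\}}\big]\Big)^{1/2}+2\,\mathrm E_p\big[\|\xi\|\,1_{\{|\rho|>\sqrt n\}}\big].$$
By (2), the first term has the required order. By (2) and the tail assumption, the second is $O(n^{-1/2})$. ∎

Combining Theorem 4 with (1), Theorem 1 and Example 2 gives the following rates for every admissible kernel.

| Coordinate system | Minimax risk |
|---|---|
| Any regular system, such as those of Theorem 2 and Example 3 | $R_n\asymp n^{-1/2}$ |
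| Spherical coordinates on $\mathcal S^{d-1}$, $d\ge3$ | $R_n\asymp\sqrt{\log n/n}$ |
| Any connected system on $\mathcal S^2$ with (S) and (D) | $\sqrt n\,R_n\to\infty$ and $\limsup R_n\sqrt{n/\log n}>0$ |
| Example 2 | $R_n=O(\sqrt{\log n/n})$ |

## 6 GOODNESS-OF-FIT TESTING

We now test $H_0:p=q$ at level $\alpha$.

### 6.1 Test with U-statistics

**Theorem 5.** *Assume that the $X_i$ are bounded and $k$ is admissible. Under $H_0$, the sequence $n\,\mathrm{KSD}_u^2$ is bounded in probability if and only if (S) holds and $\rho\in L^2$. In that case it converges in distribution to $\sum_jc_j(Z_j^2-1)$, where the $Z_j$ are independent standard Gaussian variables and the $c_j$ are the eigenvalues of $h_q$ under $q$.*

*Proof.* If (S) holds and $\rho\in L^2$, then $h_q$ is degenerate, and it is square integrable by (2). The classical limit theorem for degenerate U-statistics applies.

For the converse, we use a theorem of Giné and Zinn [8]. If $h$ is symmetric and measurable and $n^{-1}\sum_{i\ne j}h(x_i,x_j)$ is bounded in probability, then $\mathrm Eh^2<\infty$ and $\mathrm E[h(x_1,x_2)\mid x_2]=0$ almost surely.

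Apply this to $h_q$. For every $b$, the operator $\mathrm E_q[\xi\otimes\xi\,1_{\{|\rho|\le b\}}]$ has Hilbert–Schmidt norm at most $(\mathrm Eh_q^2)^{1/2}$. Letting $b\to\infty$, we get $\mathrm E_q(\mathcal A_qf)^2<\infty$ for all $f\in\mathcal H^m$. Putting $f_0$ in one component gives $\rho\in L^2$. Then $\|\mathrm E_q\xi\|^2=\mathrm Eh_q=0$. Since $\mathcal H$ is dense in $C^1(M)$, property (S) follows. ∎

By (1), the statistic $n\cdot\mathrm{dKSD}_u^2$ with the von Mises–Fisher kernel is not bounded in probability when $d\ge3$. So the null limit in [21, Theorem 5] fails there. This does not by itself show that the resampling tests of [21] have the wrong level.

We can now state the full classification.

**Corollary 1.** *Let $k$ be admissible. The following are equivalent.*

1. *$M$ is not diffeomorphic to $\mathcal S^2$.*
2. *$M$ has a connected regular coordinate system.*
3. *$M$ has a connected coordinate system with bounded distortion in which $n\,\mathrm{KSD}_u^2$ is bounded in probability under $H_0$.*
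4. *$M$ has a connected coordinate system in which (9) holds for all smooth densities $p$.*

*Proof.* By Theorems 2, 3 and 5, statement 1 implies the other three. By Theorems 3 and 5, each of those gives a connected system with (S), (D) and $\rho\in L^2$. Theorem 1 excludes this on $\mathcal S^2$. ∎

### 6.2 Wild Bootstrap Test

Our coordinate fields jump across facets. We show that this costs nothing in the rate of testing.

Let $Y_j$ be an orthonormal basis of Laplace eigenfunctions on $M$, with eigenvalues $\lambda_j\ge0$. Write $\|g\|_{H^s}^2=\sum_j(1+\lambda_j)^s\langle g,Y_j\rangle^2$. We use the kernel
$$k_L(x,\tilde x)=\sum_{\lambda_j\le L^2}\frac{Y_j(x)Y_j(\tilde x)}{1+\lambda_j},\qquad L=n^{2/(4s+m)} .$$
On a sphere, it is a polynomial in $x^\top\tilde x$.

Fix $B$ with $\alpha(B+1)\ge1$. Let $W_{i,0}=1$, and let $W_{i,t}$ for $1\le t\le B$ be independent uniform signs. As in [5, 21], form
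$$S_t=\frac1{n-1}\sum_{i\ne j}W_{i,t}W_{j,t}\,h_q(x_i,x_j),\qquad t=0,\dots,B .$$
We reject $H_0$ if fewer than $\lfloor\alpha(B+1)\rfloor$ of $S_1,\dots,S_B$ are at least $S_0$. The test needs neither the normalization constant of $q$ nor samples from $q$.

**Theorem 6.** *Use a piecewise smooth regular system. Let $s>m/2$, $s\ge1$, $R>0$ and $\Gamma_n\to\infty$. The test has asymptotic level at most $\alpha$. Its power tends to one uniformly over the densities $p$ with*
$$\|p/q-1\|_{H^s}\le R,\qquad\|p/q-1\|_2\ge\Gamma_n\,n^{-2s/(4s+m)} .$$

*Proof.* The space $\mathcal H$ is the span of the $Y_j$ with $\lambda_j\le L^2$, equipped with the $H^1$ norm. By Weyl's law, $\mathcal H^m$ has dimension $D\asymp L^m=o(n)$.

By Sobolev embedding, $p\le Cq$ for all the densities considered. Hence $\Sigma_p=\mathrm E_p[\xi\otimes\xi]$ satisfies $\langle\Sigma_pf,f\rangle=\mathrm E_p(\mathcal A_qf)^2\le C\|f\|_{H^1}^2$. It follows that
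$$\|\Sigma_p\|\le C,\qquad\mathrm E_ph_q^2=\operatorname{tr}\Sigma_p^2\le CD.\tag{10}$$

*Level.* By (D) and (B), for large $n$,
$$\operatorname{tr}\Sigma_q\ge\sum_{\lambda_j\le L^2}\frac{c\lambda_j-C}{1+\lambda_j}\ge c'D .$$
So $\mathrm E_qh_q^2\ge(\operatorname{tr}\Sigma_q)^2/D\ge cD$. For $f\in\mathcal H^m$, the Gagliardo–Nirenberg inequality gives
$$\|f\|_{C^1}^2\le C\|f\|_{H^1}\|f\|_{H^{m+1}}\le CL^m\|f\|_{H^1}^2 .$$
Thus $|h_q|\le CD$, and $\mathrm E_qh_q^4\le CD^3$.

Hall's theorem [12, Theorem 1] concerns symmetric degenerate kernels $H_n$. Put $G_n(z,z')=\mathrm E[H_n(Z,z)H_n(Z,z')]$. The theorem states that the standardized U-statistic is asymptotically standard Gaussian if
$$\frac{\mathrm EG_n^2+n^{-1}\mathrm EH_n^4}{(\mathrm EH_n^2)^2}\to0 .$$
For a unit vector $(\beta_0,\dots,\beta_B)$, apply it to the pairs $z=(x,W)$ with
$$H_n(z,\tilde z)=h_q(x,\tilde x)\sum_t\beta_tW_t\tilde W_t .$$
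This kernel is degenerate by (S). We have $\mathrm EH_n^2=\mathrm E_qh_q^2$ and $\mathrm EG_n^2\le\operatorname{tr}\Sigma_q^4\le CD$. So the ratio is $O(1/D+D/n)$, which tends to zero.

By the Cramér–Wold device, a common rescaling of $(S_0,\dots,S_B)$ converges to a standard Gaussian vector. The rejection probability therefore tends to $\lfloor\alpha(B+1)\rfloor/(B+1)\le\alpha$.

*Power.* Put $g=p/q-1$, so that $\|g\|_2\ge\Gamma_nL^{-s}$. By interpolation,
$$\|g\|_{H^1}\le R^{1/s}\|g\|_2^{1-1/s}\le(R/\Gamma_n)^{1/s}L\,\|g\|_2 .$$
Split any $f$ in the unit ball of $H^1$ into its projection onto $\mathcal H^m$ and a remainder $f^\perp$. Then $\|f^\perp\|_2\le1/L$. Since $X_i$ and $\rho_i$ are bounded, (S) extends to $W^{1,1}$. Applying it to $qgf_i^\perp$ gives
$$\big|\mathrm E_q[g\,\mathcal A_qf^\perp]\big|=\Big|\sum_i\mathrm E_q[f_i^\perp X_ig]\Big|\le CL^{-1}\|g\|_{H^1}.$$
By Theorem 3, for large $n$,
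$$\mathrm{KSD}(p,q)\ge\mathrm{SD}(p,q)-C(R/\Gamma_n)^{1/s}\|g\|_2\ge c\|g\|_2 .$$

Since $nL^{-2s}=L^{m/2}$, we obtain
$$\mathrm E_pS_0=n\,\mathrm{KSD}^2(p,q)\ge c\,\Gamma_n^2\sqrt D .$$
The Hoeffding decomposition and (10) give $\operatorname{Var}_pS_0\le C(D+\mathrm E_pS_0)$. They also give $\mathrm E_pS_t^2\le CD$ for $t\ge1$. By Chebyshev's inequality, $S_0>\max_{t\ge1}S_t$ with probability tending to one, uniformly in $p$. ∎

The rate $n^{-2s/(4s+m)}$ is the classical minimax rate of Ingster [14], and his lower bound applies on $M$. To see this, take $K\asymp L^m$ bumps $\psi_j$ of width $1/L$ with disjoint supports, $\mathrm E_q\psi_j=0$ and $\mathrm E_q\psi_j^2=1$. Let $g=\eta L^{-s}K^{-1/2}\sum_j\pm\psi_j$ with random signs. Then $\|g\|_{H^s}\le C\eta$ and $\|g\|_2\asymp\eta L^{-s}$. The $\chi^2$ divergence of the resulting mixture from the null is at most
$$\cosh(n\eta^2L^{-2s}/K)^K-1\le e^{C\eta^4}-1,$$
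which is small for small $\eta$.

## 7 CONCLUSION

We determined when the coordinate form of Stein's operator can be made regular on a connected domain. This is possible on every closed connected manifold except the two-sphere, and with a tuned kernel the resulting test attains the minimax rate. On the two-sphere, a connected system that satisfies Stein's identity must either have unbounded distortion or lose a factor $\sqrt{\log n}$ in estimation along a sequence of sample sizes, the same factor that spherical coordinates lose.

The obstruction concerns connected coordinate systems only. It does not affect the operators of [1, 19], and the two hemispheres of Example 3 remove it with no extra test function. That example is also the practical choice on spheres, since the construction in Theorem 2 can have large constants.

We do not know whether the domain in Theorem 2 can always be taken to be a box, as it is for spherical coordinates. We also do not know how small the distortion can be made.
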